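# Spatial Concordance between Two Images under an Unknown Nonrigid Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial concordance correlation coefficient measures the agreement between two images whose pixels have already been matched. We determine what can be learned about it when the matching is unknown. Two images of side $n$ are sampled from a bivariate Gaussian field with Wendland covariance, and one is distorted by an unknown deformation of Hölder smoothness $\beta>2$. When neighboring pixels are correlated, the minimax rate for detecting concordance is exactly $(\log n)/n$, for every such $\beta$. If the reference pixels are area averages, this is also the minimax rate for estimating the coefficient at all lags. The rate for affine misalignment is $\sqrt{\log n}/n$, so an infinite-dimensional family of deformations costs only a further factor $\sqrt{\log n}$. With independent pixels the cost is a power of $n$. The upper bound uses the autocorrelation of the distorted image to straighten it before the images are compared. The lower bound shows, by an argument of Mermin–Wagner type, that the remaining logarithmic uncertainty cannot be avoided.

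## 1. Introduction

Agreement between two instruments is commonly summarized by the concordance correlation coefficient of Lin (1989). Vallejos et al. (2020) carried it over to georeferenced data by defining a spatial concordance correlation coefficient (SCCC). They obtained the asymptotic normality of its maximum likelihood estimator for a Wendland covariance, using the theorem of Mardia and Marshall (1984). Acosta et al. (2024) developed a spatial probability of agreement, and Vallejos (2026) reviews the area.

Inference for the SCCC presumes that we know which location in one image corresponds to which location in the other. The two forest images of Vallejos et al. (2020) came from cameras with different lenses and positions. They were cropped, resampled and affinely registered, and then treated as aligned. Such a step poses a dilemma. A residual displacement larger than the correlation range destroys the concordance, whereas a flexible registration creates concordance between unrelated images. At pixel resolution, a Hölder class of order $\beta$ contains about $\exp(n^{2/\beta})$ deformations. A search over all of them, with a union bound, guarantees only the accuracy $n^{-1+1/\beta}$, against $n^{-1}$ for aligned images.

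Alignment has been studied from several directions. Wiens et al. (2020) proposed a local likelihood method for the nonrigid registration of Gaussian surfaces. Collier (2012) studied minimax testing for shifted curves, and Aguerrebere et al. (2016) derived limits on estimating image translations. Following Sampson and Guttorp (1992), Anderes and Stein (2008) estimated the deformation of a single isotropic field, and Anderes and Chatterjee (2009) proved consistency for that problem under infill sampling. Abbe et al. (2018) studied the recovery of positions on a grid from noisy local differences. They found logarithmic errors in dimension two, in analogy with Mermin and Wagner (1966). We know of no earlier rate, optimal or not, for the SCCC under an unknown deformation.

In this paper we find the optimal rate, including its logarithmic factor. It is $(\log n)/n$, and spatial autocorrelation is what makes it attainable. We take from the deformation literature the idea that local variation reveals local distances. We then show that these distances locate a typical pixel to within $\sqrt{\log n}$ pixels, up to one affine map. Only six parameters remain to be found by comparing the images. The matching lower bound applies to every procedure, including those that use both images to estimate the deformation.

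## 2. Preliminaries and Notation

Let $(X(s),Y(s))^\top$, $s\in\mathbb R^2$, be a stationary Gaussian field with means $\mu_1,\mu_2$ and covariance

$$
C(h)=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix}R(h),\qquad R(h)=W(|h|/b),
$$

where $W(t)=(1+(\nu+1)t)(1-t)_+^{\nu+1}$ and $\nu\ge3$ is a fixed integer. This is the covariance model in Theorem 1 of Vallejos et al. (2020). The function $R$ is of class $C^2$ and has a continuous, strictly positive spectral density (Wendland, 2005). The SCCC is

$$
\rho^c(h)=\eta\,\rho\,R(h),\qquad \eta=\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2+(\mu_1-\mu_2)^2}\le 1 .
$$

Fix $\beta>2$, $M\ge1$, $L>1$ and $0<b_0\le b_1$. The unknown parameter $\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2,\rho,b)$ ranges over

$$
|\mu_k|\le M,\qquad M^{-1}\le\sigma_k\le M,\qquad |\rho|\le1,\qquad b_0\le b\le b_1 .
$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $B(x,r)$ for a disc. Constants $c,C$ may change from line to line. They depend only on $\nu,\beta,M,L,b_0,b_1$ and the error level $\alpha$. All statements are for large $n$.

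An event is called *likely* if enlarging the constants in its definition makes its probability as close to one as desired, uniformly in the unknowns. A finite intersection of likely events is likely.

## 3. A Model for Misaligned Images and its Properties

**Definition 1.** Let $\mathcal F$ be the class of maps $f:[-1,1]^2\to\mathbb R^2$ such that

$$
\|f-\mathrm{id}\|_{C^\beta}\le M,\qquad L^{-1}|x-y|\le|f(x)-f(y)|\le L|x-y|,\qquad |f(0)|_\infty\le\tfrac12 .
$$

For an unknown $f\in\mathcal F$ put $\varphi(i)=nf(i/n)$. On $D_n=\{-n,\dots,n\}^2$ we observe

$$
X_j=\int X(j+s)\,\omega(ds),\qquad Y_i=Y(\varphi(i)).
$$

Here $\omega$ is either the point mass at $0$ (*point sampling*) or the uniform law on $[-\frac12,\frac12]^2$ (*area sampling*).

Area sampling describes a reference image obtained by averaging a finer one. Displacements may be of order $n$ pixels, and $f$ need not be close to an affine map. The model has the following properties.

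1. We have $\operatorname{cov}(X_j,Y_i)=\rho\sigma_1\sigma_2\bar R(\varphi(i)-j)$, where $\bar R=R*\omega$. The function $\bar R$ is nonnegative, is of class $C^1$, and vanishes outside $B(0,b+1)$.

2. Each pixel is correlated with a bounded number of others. Hence the covariance matrix of the data has bounded norm.

3. The sum $s(x)=\sum_{j\in\mathbb Z^2}\bar R(x-j)$ is at most a constant $s_+$. If $b_0>1/\sqrt2$, it is at least a constant $s_->0$. Under area sampling, $s(x)\equiv c_Wb^2$, where $c_W=\int W(|z|)\,dz$.

4. Suppose that $b_0>\sqrt2L$, so that neighboring pixels are correlated. Put $\lambda=1/(Lb_1)$, $\mathcal E=\{(1,0),(0,1),(1,1)\}$, and
$$
\psi=\frac{f-f(0)}b,\qquad t_e(x)=|D\psi(x)e|^2,\qquad V_{i,e}=\tfrac12(Y_{i+e}-Y_i)^2\qquad(e\in\mathcal E).
$$
Then $\lambda|x-y|\le|\psi(x)-\psi(y)|\le|x-y|$. With $\gamma(t)=1-W(\sqrt t)$, Taylor's formula gives
$$
\mathbb EV_{i,e}=\sigma_2^2\,\gamma(t_e(i/n))+O(1/n).\tag{1}
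$$
The values of $t_e$ lie in $[\lambda^2,2L^2/b_0^2]\subset(0,1)$. On this interval $\gamma$ is smooth and $\gamma'\ge c$.

## 4. Inference

Define the minimax testing risk

$$
\mathcal R_n(\epsilon)=\inf_{\text{tests}}\Big\{\sup_{\rho=0}\mathbb P_{\theta,f}(\text{reject})+\sup_{|\rho^c(0)|\ge\epsilon}\mathbb P_{\theta,f}(\text{accept})\Big\},
$$

where both suprema run over $\theta$ and $f\in\mathcal F$.

**Theorem 1.** *Let $b_0>\sqrt2L$ and $\alpha\in(0,1)$. Under either sampling scheme there are $c,C>0$ such that*

$$
\mathcal R_n\Big(c\,\frac{\log n}n\Big)\ge1-\alpha,\qquad \mathcal R_n\Big(C\,\frac{\log n}n\Big)\le\alpha .
$$

*The lower bound holds even if the means, the variances and the range are known.*

**Theorem 2.** *Let $b_0>\sqrt2L$ and $\alpha\in(0,1)$. Under area sampling, the estimator of Section 5 satisfies*

$$
\sup_{\theta,f}\mathbb P_{\theta,f}\Big(\sup_{h\in\mathbb R^2}|\widehat\rho^{\,c}(h)-\rho^c(h)|>C\,\frac{\log n}n\Big)\le\alpha .
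$$

*Every estimator $\widetilde\rho$ satisfies*

$$
\sup_{\theta,f}\mathbb P_{\theta,f}\Big(|\widetilde\rho-\rho^c(0)|>c\,\frac{\log n}n\Big)\ge\frac{1-\alpha}2 .
$$

Theorem 2 gives a confidence band for the whole SCCC curve, of optimal width up to a constant, that is valid uniformly over the deformation. The next result separates the roles of nonrigidity and spatial dependence.

**Theorem 3.**

*(a) If $\mathcal F$ is restricted to its affine members, Theorem 1 holds with $\sqrt{\log n}/n$ in place of $(\log n)/n$.*

*(b) Under point sampling with $b_1\le1/L$, the pixels within each image are independent. In this case, for every $\alpha\in(0,1)$ there is $c>0$ with $\mathcal R_n(c\,n^{-\beta/(\beta+1)})\ge1-\alpha$.*

*Proofs.* See the Appendix.

When $L<\sqrt2$, part (b) covers ranges $1/\sqrt2<b\le1/L$. For these, every central pixel of $Y$ is correlated with a pixel of $X$, and a known deformation would permit the rate $1/n$.

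## 5. A Local Approach

Assume $b_0>\sqrt2L$. By enlarging $M$ we may take $2<\beta<3$ in the construction and in the upper bounds.

Fix an integer $w>Lb_1+3$ and set

$$
I_k=D_{n-1}\cap\big((kw,0)+3w\mathbb Z^2\big)\quad(k=1,2,3),\qquad I=I_3\cap B(0,\lambda n/4).
$$

The quadruples $(Y_i,(Y_{i+e})_{e\in\mathcal E})$, $i\in I_1\cup I_2\cup I_3$, are independent, because their locations are more than $b_1$ apart. Let $\mathcal G$ be the $\sigma$-field generated by the quadruples with $i\in I_1\cup I_2$.

Let $\widehat\mu_2,\widehat\sigma_2^2$ be the sample mean and variance of $(Y_i)_{i\in I_1}$, and let $\widehat\mu_1$ be the sample mean of $X$. Under area sampling, Lemma 1 in the Appendix supplies $\widehat\sigma_1$ and $\widehat b$. These estimates are truncated to their parameter ranges.

**Step 1: a pilot fit.** Put $\ell_n=n^{1-1/\beta}$. For $i\in I_1$ with $|i|\le3n/4$, let $\bar V_{i,e}$ be the average of $V_{i',e}/\widehat\sigma_2^2$ over the sites $i'\in I_1$ with $|i'-i|_\infty\le\ell_n$. Among all maps $(f-f(0))/b$ allowed by the model, choose $\widetilde\psi$ to minimize

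$$
\max_{i,e}\big|\bar V_{i,e}-\gamma(\widetilde t_e(i/n))\big|,\qquad \widetilde t_e=|D\widetilde\psi\,e|^2 .
$$

The class is compact in $C^1$, so a measurable minimizer exists.

**Step 2: a correction by trilateration.** For $i'\in I_2$ define the residual

$$
U_{i',e}=\frac{V_{i',e}/\widehat\sigma_2^2-\gamma(\widetilde t_e(i'/n))}{\gamma'(\widetilde t_e(i'/n))}.
$$

Let $U_e(y)=U_{i',e}$ when $ny$ lies in the cell $Q_{i'}=i'+[-3w/2,3w/2)^2$.

Fix a smooth radial probability density $\chi$ with compact support in $\mathbb D=B(0,\lambda/4)$. For a field $G$ of symmetric matrices on $\mathbb D$, and $p\in\mathbb D$, put

$$
(\mathcal TG)(p)=\frac12\int\nabla\chi(q)\int_0^1(q-p)^\top G(p+t(q-p))\,(q-p)\,dt\,dq .
$$

Given three functions $d=(d_e)_{e\in\mathcal E}$, let $G_d(\widetilde\psi(y))$ be the symmetric matrix whose quadratic form equals $d_e(y)$ at $D\widetilde\psi(y)e$, for each $e$. Define

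$$
\Psi^\circ(i)=n\widetilde\psi(i/n)+n(\mathcal TG_U)(\widetilde\psi(i/n)),\qquad i\in I .
$$

Recovering coordinates from squared distances to reference points is the device of landmark scaling (de Silva and Tenenbaum, 2003). Here the landmarks are averaged against $\nabla\chi$, which keeps the variance logarithmic.

For $v:I\to\mathbb R^2$ put

$$
\|v\|_*=\Big(\frac{\sum_{i\in I}|v(i)|^2}{|I|\log n}\Big)^{1/2}+\frac{\max_{i\in I}|v(i)|}{\log n}.
$$

Let $\widehat\Psi$ be a map nearest to $\Psi^\circ$ in this norm, subject to $|\widehat\Psi(i)-\widehat\Psi(i')|\ge\lambda|i-i'|/2$ for all $i,i'\in I$. It is $\mathcal G$-measurable.

Let $\mathcal A$ be the set of affine maps $Az=A_0z+na$ with $|a|\le1$ and with the singular values of $A_0$ in $[b_0/2,2b_1]$. We give it the distance $d(A,A')=n\|A_0-A_0'\|+n|a-a'|$.

**Proposition 1.** *On a likely event in $\mathcal G$, we have $\max_{i\in I}|\widehat\Psi(i)|\le n$, and there is a $\mathcal G$-measurable $A^*\in\mathcal A$ with*

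$$
\|A^*\widehat\Psi-\varphi\|_*\le C .
$$

**Step 3: an affine search.** Let $j_A(i)$ be a lattice point nearest to $A\widehat\Psi(i)$. Call $A$ *admissible* if $|j_A(i)|_\infty\le0.9n$ for all $i\in I$. For admissible $A$ define

$$
T_r(A)=\sum_{i\in I}\ \sum_{|j-j_A(i)|_\infty\le r}(Y_i-\widehat\mu_2)(X_j-\widehat\mu_1).
$$

Let $\mathcal A_1$ be a maximal $1$-separated subset of $\mathcal A$. Put $r_1=\lceil C_1\sqrt{\log n}\rceil$ and $\tau=C_2n\log n$. Let $\widehat A$ maximize $|T_{r_1}|$ over the admissible members of $\mathcal A_1$. We reject $\rho=0$ if such a member exists and $|T_{r_1}(\widehat A)|>3\tau$.

**Step 4: the estimate.** Let $\mathcal A_2$ be a maximal $(\log n)$-separated subset of $\mathcal A$, and let $A'$ be its member nearest to $\widehat A$. Put $r_2=\lceil C_3\log n\rceil$. If the test rejects and $A'$ is admissible, set

$$
\widehat\rho=\frac{T_{r_2}(A')}{\widehat\sigma_1\widehat\sigma_2\,c_W\widehat b^2\,|I|}.
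$$

Otherwise set $\widehat\rho=0$. Finally, $\widehat\rho^{\,c}(h)=\widehat\eta\,\widehat\rho\,W(|h|/\widehat b)$, with $\widehat\eta$ the plug-in estimate. The constants $C_1,C_2,C_3$ are taken large, in that order.

## 6. Discussion

Spatial dependence is usually seen as reducing the effective sample size. For misaligned images it has the opposite effect. The correlation between neighbors measures the distance between them, and this replaces a polynomial loss by a logarithmic one.

The rate has a simple reading. Each pixel retains about $\log n$ possible partners, which inflates the standard error by $\sqrt{\log n}$. The search for the global position contributes another $\sqrt{\log n}$. Theorems 1 and 3(a) show that both factors are necessary.

The results rely on the model. The scene must be stationary in the reference coordinates, since otherwise a change of texture can imitate a deformation. Area sampling is used in Theorem 2 to make $s(x)$ constant. Under point sampling the mean of $T_r$ depends on subpixel offsets, and we have settled only the testing rate. The procedure establishes what is statistically possible, and we make no claim about its running time or finite-sample behavior.

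## 7. Future Work

The upper bound uses $\beta>2$ to make the squared pilot error smaller than $1/n$. It would be useful to find the least smoothness for which $(\log n)/n$ is attainable. Other open questions are the sharp constant in Theorem 1, the extension to Matérn covariances and measurement noise, and a fast implementation of Steps 1–3.

## Appendix

### Results used in the proofs

**(A) Concentration** (Vershynin, 2018). If the $\xi_k$ are independent and centered, with bounded subexponential norms, then $|\sum a_k\xi_k|\le C(|a|_2\sqrt t+|a|_\infty t)$ with probability at least $1-2e^{-t}$. If $Z$ is centered Gaussian with covariance of bounded norm, then $|Z^\top BZ-\mathbb EZ^\top BZ|\le C(\|B\|_F\sqrt t+\|B\|t)$ with the same probability.

**(B) Rigidity** (Friesecke et al., 2002, Theorem 3.1). For a $C^1$ map $F$ from a disc to $\mathbb R^2$, there is $Q\in SO(2)$ with $\int\|DF-Q\|_F^2\le C\int\operatorname{dist}^2(DF,SO(2))$. The constant does not depend on the disc.

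**(C) Logarithmic Sobolev inequality** (Gross, 1975). If $N=\mathcal N(0,\Sigma)$ and $P$ has a smooth positive density, then $\mathrm{KL}(P\|N)\le\frac12\|\Sigma\|\,\mathbb E_P|\nabla\log(dP/dN)|^2$.

**(D) Sobolev inequality** (Evans and Gariepy, 1992). A probability density $p$ on $\mathbb R^2$ of bounded variation satisfies $\int p^2\le C(\|\partial_1p\|_{TV}+\|\partial_2p\|_{TV})^2$.

**(E) Gaussian formulas.** Consider covariance matrices with eigenvalues in $[c,C]$. The Fisher information of $\mathcal N(0,\Omega)$ in a direction $\dot\Omega$ is at most $C\|\dot\Omega\|_F^2$. By Pinsker's inequality, the total variation distance between $\mathcal N(0,\Omega)$ and $\mathcal N(0,\Omega')$ is at most $C\|\Omega-\Omega'\|_F$.

Let $p,p',p_0$ be the densities of $\mathcal N(m,\mathrm{Id}-B)$, $\mathcal N(m',\mathrm{Id}-B')$ and $\mathcal N(0,\mathrm{Id})$, with $\|B\|,\|B'\|\le\frac14$. Completing the square gives

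$$
\log\int\frac{pp'}{p_0}=-\tfrac12\log\det(\mathrm{Id}-BB')+m^\top m'+O\big((\|B\|+\|B'\|)(|m|^2+|m'|^2)\big).\tag{A.1}
$$

### Estimation of the marginal parameters

**Lemma 1.** *It is likely that $\widehat\mu_1,\widehat\mu_2,\widehat\sigma_2$ have errors at most $C/n$. Under area sampling there are estimators $\widehat\sigma_1,\widehat b$ with the same property.*

*Proof.* By property 2, the sample means, variances and fixed-lag autocovariances involved have mean square error $O(n^{-2})$. This proves the first claim.

Under area sampling, put $\Lambda(z)=(1-|z_1|)_+(1-|z_2|)_+$. Then $\operatorname{cov}(X_0,X_h)=\sigma_1^2\int\Lambda(z)R(h+z)\,dz$. The integer translates of $\Lambda$ sum to one, so

$$
v_\infty:=\sum_{|h|\le b_1+2}\operatorname{cov}(X_0,X_h)=\sigma_1^2c_Wb^2,\qquad \frac{\operatorname{var}X_0}{v_\infty}=\frac1{c_W}\int\Lambda(bz)W(|z|)\,dz .
$$

The last expression has a continuous, strictly negative derivative in $b$, because $\Lambda$ decreases along rays. Thus $(\sigma_1,b)$ is a Lipschitz function of $(\operatorname{var}X_0,v_\infty)$, and inverting the sample moments gives the estimators. $\square$

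### Proof of Proposition 1

Put $\delta=\sqrt{\log n}/\ell_n$. Since $\beta>2$, we have $\delta^2\log^2n=o(1/n)$.

*The pilot.* The function $\gamma\circ t_e$ has bounded $C^{\beta-1}$ norm, and $1<\beta-1<2$. Each window in Step 1 is symmetric about its center, so the linear Taylor term cancels. The bias of the window average is therefore $O((\ell_n/n)^{\beta-1})=O(1/\ell_n)$.

By (1), (A) and Lemma 1, it is likely that $\max_{i,e}|\bar V_{i,e}-\gamma(t_e(i/n))|\le C\delta$. The minimizer fits at least as well as $\psi$. Since $\gamma'\ge c$ and $t_e,\widetilde t_e$ are Lipschitz,

$$
|t_e(x)-\widetilde t_e(x)|\le C\delta\qquad(|x|\le2/3).\tag{A.2}
$$

Condition on the quadruples in $I_1$, and assume (A.2) and $|\widehat\sigma_2-\sigma_2|\le C/n$.

*The remaining map is nearly rigid.* The map $\widetilde\psi$ is open and satisfies $|\widetilde\psi(x)|\ge\lambda|x|$. Hence it maps $B(0,2/3)$ onto a set containing $B(0,2\lambda/3)$. On the latter disc, $F=\psi\circ\widetilde\psi^{-1}$ has bounded $C^2$ norm and $F(0)=0$. Its metric $\Gamma=DF^\top DF$ satisfies

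$$
\Gamma-\mathrm{Id}=G_{t-\widetilde t}=O(\delta).
$$

The determinant of $DF$ has constant sign, so (B) applies to $F$ or to its reflection.

For $z\in\mathbb D$, apply (B) on $B(0,\lambda/2)$ and on $B(z,2^{-k}\lambda/4)$ for $0\le k\le\lceil\log_2n\rceil$. Consecutive discs are nested and have comparable areas, so their orthogonal matrices differ by $O(\delta)$. On the last disc, $DF$ is constant up to $O(1/n)$. The orthogonal matrix $Q$ of the first disc therefore satisfies

$$
\sup_{\mathbb D}\|DF-Q\|\le C\delta\log n.\tag{A.3}
$$

*An affine image of $F$.* Define

$$
H(p)=\frac12\int\nabla\chi(q)\,|F(p)-F(q)|^2\,dq .
$$

Expanding the square and integrating by parts gives

$$
H(p)=J^\top F(p)+c_H,\qquad J=\int\chi\,DF,\qquad c_H=\frac12\int\nabla\chi\,|F|^2 .
$$

If $F$ is replaced by the identity, then $H(p)=p$, because $\chi$ is radial. By (A.3), $J=Q+o(1)$ and $c_H=o(1)$.

For $p,q\in\mathbb D$ put $v(t)=DF(p+t(q-p))(q-p)$, so that $F(q)-F(p)=\int_0^1v$. We have

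$$
0\le\int_0^1|v|^2-\Big|\int_0^1v\Big|^2\le\int_0^1|v-Q(q-p)|^2\le C\delta^2\log^2n .
$$

Since $|v|^2$ is the quadratic form of $\Gamma$ at $q-p$, it follows that

$$
H(p)=p+(\mathcal TG_{t-\widetilde t})(p)+o(1/n),\tag{A.4}
$$

uniformly on $\mathbb D$.

*The kernel.* Write $z=p+r\vartheta$ with $|\vartheta|=1$. Polar coordinates give

$$
(\mathcal TG)(p)=\int_{\mathbb D}\frac{\vartheta^\top G(z)\vartheta}{2r}\Big(\int_r^\infty\nabla\chi(p+s\vartheta)\,s^2\,ds\Big)dz .
$$

Substitute $z=\widetilde\psi(y)$. For $|x|<\lambda/4$ we obtain

$$
(\mathcal TG_d)(\widetilde\psi(x))=\sum_e\int k_e(x,y)\,d_e(y)\,dy,\qquad |k_e(x,y)|\le\frac{C\,\mathbf 1\{|y|\le1/4\}}{|x-y|}.
$$

Consequently

$$
\Psi^\circ(i)=n\widetilde\psi(i/n)+\sum_{e,i'}a_e(i,i')U_{i',e},\qquad a_e(i,i')=n\int_{Q_{i'}/n}k_e(i/n,y)\,dy .
$$

The weights satisfy $|a_e(i,i')|\le C/(1+|i-i'|)$. In particular $\sum_{i'}|a_e(i,i')|^2\le C\log n$.

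*The error.* By (1) and Taylor's formula, whenever $ny\in Q_{i'}$ and $|y|\le1/4$,

$$
\mathbb EU_{i',e}=(t_e-\widetilde t_e)(y)+O(\delta^2+1/n).
$$

Put $\Psi(i)=nH(\widetilde\psi(i/n))$. The kernels are uniformly integrable, so (A.4) gives $\mathbb E\Psi^\circ(i)=\Psi(i)+O(1)$.

For each $e$, the $U_{i',e}$ are independent with bounded subexponential norms. Therefore $\mathbb E|\Psi^\circ(i)-\Psi(i)|^2\le C\log n$. By (A) with $t=3\log n$, it is also likely that $\max_i|\Psi^\circ(i)-\Psi(i)|\le C\log n$. With Markov's inequality, it is likely that $\|\Psi^\circ-\Psi\|_*\le C$.

Finally,

$$
\Psi(i)=J^\top(\varphi(i)-\varphi(0))/b+nc_H .
$$

This map satisfies the constraint imposed on $\widehat\Psi$, so $\|\widehat\Psi-\Psi\|_*\le2\|\Psi^\circ-\Psi\|_*$. It also satisfies $|\Psi(i)|\le n/2$. The map $A^*z=\varphi(0)+bJ^{-\top}(z-nc_H)$ belongs to $\mathcal A$ and sends $\Psi(i)$ to $\varphi(i)$. $\square$

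### Proof of the upper bounds in Theorems 1 and 2

For admissible $A$ define the captured covariance mass

$$
\kappa_r(A)=\sum_{i\in I}\sum_{|j-j_A(i)|_\infty\le r}\bar R(\varphi(i)-j).
$$

**Lemma 2.** *Let $1\le r\le C\log n$ be an integer. Let $\mathcal B$ be a $\mathcal G$-measurable family of at most $n^7$ admissible maps. It is likely that*

$$
|T_r(A)-\rho\sigma_1\sigma_2\kappa_r(A)|\le Cnr\sqrt{\log(2|\mathcal B|)}\qquad\text{for all }A\in\mathcal B .
$$

*Proof.* By the constraint on $\widehat\Psi$, each map $j_A$ takes any given value at most $C$ times.

For $|j|_\infty\le0.9n$ put $S_j=\sum_{|j'-j|_\infty\le r}(X_{j'}-\mu_1)$ and $m_j=\mathbb E[S_j\mid\mathcal G]$. Since $\operatorname{var}S_j\le Cr^2$, it is likely that both $\sum_jS_j^2$ and $\sum_jm_j^2$ are at most $Cn^2r^2$. It is also likely that $|\sum_{i\in I}(Y_i-\widehat\mu_2)|\le Cn$.

By Lemma 1 and the Cauchy–Schwarz inequality, replacing the estimated means by the true ones changes $T_r(A)$ by at most $Cnr$, simultaneously for all admissible $A$. The resulting statistic is

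$$
\sum_{i\in I}(Y_i-\mu_2)\,m_{j_A(i)}+\sum_{i\in I}(Y_i-\mu_2)(S_{j_A(i)}-m_{j_A(i)}).
$$

Condition on $\mathcal G$. The variables $Y_i$, $i\in I$, are independent of $\mathcal G$. The first sum is thus centered Gaussian, with variance at most $C\sum_jm_j^2\le Cn^2r^2$.

The second sum is a bilinear form in a centered Gaussian vector whose covariance has bounded norm. Its mean is $\rho\sigma_1\sigma_2\kappa_r(A)$. Its matrix has entries in $\{0,1\}$, with row and column sums at most $Cr^2$. The operator norm is therefore at most $Cr^2$, and the Frobenius norm is at most $Cnr$. Apply (A) with $t=C\log(2|\mathcal B|)$ and take a union bound. $\square$

*Testing.* Work on the event of Proposition 1. Let $A^\circ\in\mathcal A_1$ be within distance $1$ of $A^*$. It is admissible, because $|\varphi(i)|_\infty\le3n/4$ on $I$.

The average of $|j_{A^\circ}(i)-\varphi(i)|^2$ is at most $C\log n$. If $C_1$ is large, at least half of the sites therefore satisfy $|j_{A^\circ}(i)-\varphi(i)|\le r_1-b_1-1$. Hence

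$$
\kappa_{r_1}(A^\circ)\ge s_-|I|/2 .
$$

We have $|\mathcal A_1|\le Cn^6$. By Lemma 2, for large $C_2$ it is likely that

$$
|T_{r_1}(A)-\rho\sigma_1\sigma_2\kappa_{r_1}(A)|\le\tau\qquad\text{for all admissible }A\in\mathcal A_1.\tag{A.5}
$$

If $\rho=0$, the test then accepts. Conversely, acceptance implies $|\rho|\sigma_1\sigma_2s_-|I|/2\le4\tau$. Since $|I|\asymp n^2$, this gives

$$
|\rho|\le C(\log n)/n.\tag{A.6}
$$

As $|\rho^c(0)|\le|\rho|$, the upper bound in Theorem 1 follows.

*Estimation.* If the test accepts, (A.6) bounds the error of $\widehat\rho=0$. Suppose that it rejects, and put $\varrho=|\rho|\sigma_1\sigma_2$. By (A.5),

$$
\varrho\,\kappa_{r_1}(\widehat A)>2\tau,\qquad \varrho\,\kappa_{r_1}(\widehat A)\ge\varrho\,\kappa_{r_1}(A^\circ)-2\tau .
$$

Adding these gives $\kappa_{r_1}(\widehat A)\ge s_-|I|/4$. Each site contributes at most $s_+$, so at least $cn^2$ sites satisfy $|j_{\widehat A}(i)-\varphi(i)|\le Cr_1$. At these sites, Proposition 1 gives $|(\widehat A-A^*)\widehat\Psi(i)|\le C\log n$.

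Write one coordinate of $(\widehat A-A^*)z$ as $v^\top z+v_0$. If $v\ne0$, the corresponding points $\widehat\Psi(i)$ lie in a strip of width $C\log n/|v|$. They are $\lambda/2$-separated and lie in $B(0,n)$, so

$$
cn^2\le Cn(1+\log n/|v|).
$$

Thus $|v|\le C(\log n)/n$, and then $|v_0|\le C\log n$. We conclude that $d(\widehat A,A^*)\le C\log n$.

It follows that $A'$ belongs to

$$
\mathcal B=\{A\in\mathcal A_2:d(A,A^*)\le C\log n\}.
$$

This family is $\mathcal G$-measurable and has bounded cardinality. Each member is admissible and satisfies $\max_i|j_A(i)-\varphi(i)|\le C\log n$. For large $C_3$, every box of radius $r_2$ then captures the whole support of $\bar R(\varphi(i)-\cdot)$. Property 3 gives $\kappa_{r_2}(A)=c_Wb^2|I|$ for all $A\in\mathcal B$.

By Lemma 2, it is likely that

$$
T_{r_2}(A')=\rho\sigma_1\sigma_2c_Wb^2|I|+O(n\log n).
$$

Lemma 1 now gives $|\widehat\rho-\rho|\le C(\log n)/n$. The SCCC is Lipschitz in $\theta$, uniformly in $h$, which proves the upper bound in Theorem 2. $\square$

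### Proof of the lower bounds in Theorems 1 and 2

Take $\mu_k=0$ and $\sigma_k=1$, and fix $b$. Let $\rho=c_*(\log n)/n$ with $0<c_*\le1$, so that $\rho^c(0)=\rho$. The constants below do not depend on $c_*$. From now on, $X$ and $Y$ denote the data vectors and $Z=(X,Y)$.

*A prior on deformations.* Let $g$ be smooth, with $0\le g\le1$, equal to one on $[-\frac12,\frac12]^2$, and supported in $(-1,1)^2$. Put

$$
\mathcal K=\{k:\ n^{1-1/(2\beta)}\le2^k\le n^{1-1/(4\beta)}\},\qquad k_n=|\mathcal K|\asymp\log n,
$$

$$
u(y)=\sum_{k\in\mathcal K}\sum_{v\in\mathbb Z^2}\xi_{k,v}\,g(2^{-k}y-v).
$$

The coordinates of the vectors $\xi_{k,v}\in\mathbb R^2$ are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Only finitely many of them matter. With $\varepsilon=n^{-3/4}$,

$$
|u|\le C\log n,\qquad\|Du\|\le C\varepsilon,\qquad\|u(n\,\cdot)/n\|_{C^\beta}\le Cn^{-1/2}.
$$

Let $\mathcal S=\lceil\sqrt n\rceil\mathbb Z^2\cap[-n/4,n/4]^2$, so that $|\mathcal S|\asymp n$. For $a\in\mathcal S$, the deformation $\varphi(i)=i+a+u(i)$ comes from a member of $\mathcal F$.

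Let $P_a$ be the law of $Z$ with $u$ integrated out. Let $P_0$ be the corresponding law when $\rho=0$, which does not depend on $a$. It is the product of the two marginals of $P_a$.

Given $u$, the covariance of $Z$ is

$$
\Omega=\begin{pmatrix}\Sigma&\rho K\\ \rho K^\top&\Sigma_u\end{pmatrix},\qquad K_{ji}=\bar R(i+a+u(i)-j).
$$

Let $\Sigma_0$ be $\Sigma_u$ at $u=0$, and put $\Omega_0=\operatorname{diag}(\Sigma,\Sigma_0)$. The spectral density of $R$ is positive, and the Fourier transform of $\omega$ has no zero on $[-\pi,\pi]^2$. Both lattice spectral densities are therefore bounded below, and the eigenvalues of $\Omega_0$ lie in $[c,C]$. Row and column sums give

$$
\|K\|\le C,\qquad\|\Omega-\Omega_0\|\le C\varepsilon.\tag{A.7}
$$

The first lemma says that the two images together cannot locate a pixel. It combines the slowly varying perturbation of Mermin–Wagner arguments with the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

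**Lemma 3.** *Under $P_a$, for every $j\in D_n$,*

$$
\mathbb E\sum_i\big(\mathbb E[K_{ji}\mid Z]\big)^2\le C/\log n .
$$

*Proof.* Put $x=j-a$. For each $k\in\mathcal K$ choose $v_k$ with $g(2^{-k}x-v_k)=1$. For $l=1,2$, let $\dot\partial_l$ be the derivative in the direction that increases the $l$th coordinate of every $\xi_{k,v_k}$ at rate $1/k_n$. This changes the $l$th coordinate of $u(y)$ at rate

$$
\zeta(y)=\frac1{k_n}\sum_{k\in\mathcal K}g(2^{-k}y-v_k).
$$

We have $\zeta(x)=1$ and $0\le\zeta\le1$. The $k$th term vanishes outside $B(x,3\cdot2^k)$. Summing a geometric series gives

$$
|\nabla\zeta(y)|\le\frac C{k_n(1+|y-x|)}.
$$

The entries of $\dot\partial_l\Sigma_u$ are bounded by $C|\zeta(i)-\zeta(i')|$ and vanish unless $|i-i'|\le C$. Those of $\dot\partial_lK$ are bounded by $C\zeta(i)$, with boundedly many nonzero entries for each $i$. Hence

$$
\|\dot\partial_l\Omega\|_F^2\le\frac C{k_n^2}\sum_{i\in D_n}\frac1{(1+|i-x|)^2}+C\rho^2n^{2-1/(2\beta)}\le\frac C{\log n}.
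$$

The Fisher information of the prior in this direction is $C/k_n$. By (E), the score $\mathsf s_l=\dot\partial_l\log p(\xi,Z)$ of the joint density satisfies $\mathbb E\mathsf s_l^2\le C/\log n$.

Let $p_Z$ be the posterior density of $u(x)$. The prior density is $C^1$ and vanishes on the boundary of its support. Since $\zeta(x)=1$, integration by parts gives, for every smooth test function $\phi$,

$$
\int\partial_l\phi\;p_Z=-\mathbb E[\phi(u(x))\,\mathsf s_l\mid Z].
$$

Thus $\|\partial_lp_Z\|_{TV}\le\mathbb E[|\mathsf s_l|\mid Z]$. By (D),

$$
\mathbb E\int p_Z^2\le C/\log n .
$$

Choose $N=\{i\in D_n:|i-x|\le C\log n\}$ so that $K_{ji}=0$ for $i\notin N$, for every $u$. On $N$ we have $K_{ji}=\bar R(i-x+u(x))+O(\varepsilon\log n)$. By the Cauchy–Schwarz inequality and property 3,

$$
\sum_i\Big(\int\bar R(i-x+z)\,p_Z(z)\,dz\Big)^2\le s_+\Big(\int\bar R\Big)\int p_Z^2 .
$$

The remainders contribute $O(\varepsilon^2\log^4n)$, and the lemma follows. $\square$

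The next lemma converts this uncertainty into a loss of information about $\rho$.

**Lemma 4.** *Uniformly in $a\in\mathcal S$,*

$$
\mathrm{KL}(P_a\|P_0)\le C\rho^2n^2/\log n+o(1).
$$

*Proof.* Put $\widetilde Y=\Sigma_0^{-1}Y$. The gradient of $\log(dP_a/dP_0)$ with respect to $X$ is

$$
\Sigma^{-1}X-\mathbb E[(\Omega^{-1}Z)_X\mid Z].
$$

By (A.7), $\Omega^{-1}=\Omega_0^{-1}-\Omega_0^{-1}(\Omega-\Omega_0)\Omega_0^{-1}+O(\varepsilon^2)$ in operator norm. The gradient therefore equals $\rho\,\Sigma^{-1}\mathbb E[K\widetilde Y\mid Z]$, up to a vector of length at most $C\varepsilon^2|Z|$.

Apply (C) conditionally on $Y$. Since $\varepsilon^4n^2\to0$,

$$
\mathrm{KL}(P_a\|P_0)\le C\rho^2\sum_j\mathbb E\big(\mathbb E[G_j\mid Z]\big)^2+o(1),\qquad G_j=(K\widetilde Y)_j.\tag{A.8}
$$

It remains to bound each term by $C/\log n$. The difficulty is that the posterior of $K_{ji}$ depends on $\widetilde Y$.

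Fix $j$, and let $N$ be as in Lemma 3. Put $Z^{\rm far}=(X,Y_{D_n\setminus N})$. The pair $(Z^{\rm far},\widetilde Y_N)$ is an invertible linear function of $Z$. Under $\mathcal N(0,\Omega_0)$ its two parts are independent, because $\operatorname{cov}(\widetilde Y_i,Y_{i'})=\mathbf 1\{i=i'\}$. Their covariance matrices have eigenvalues in $[c,C]$.

Let $P$ be the true joint law of $(u,Z)$. Let $P'$ keep the law of $(u,Z^{\rm far})$, but make $\widetilde Y_N$ independent of it, with law $\mathcal N(0,(\Sigma_0^{-1})_{NN})$. Given $u$, the two covariance matrices of $(Z^{\rm far},\widetilde Y_N)$ differ by a matrix of rank at most $2|N|$ and norm at most $C\varepsilon$. By (E),

$$
\|P-P'\|_{TV}\le C\varepsilon\log n .
$$

Put $\widehat G=\mathbb E_P[G_j\mid Z]$. Both $|G_j|$ and $|\widehat G|$ are bounded by $\sum_{i\in N}|\widetilde Y_i|$. The fourth moment of this sum is at most $C\log^8n$ under either law. By the Cauchy–Schwarz inequality,

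$$
\begin{aligned}
\mathbb E_P\widehat G^2&=\mathbb E_P(2G_j\widehat G-\widehat G^2)\\
&\le\mathbb E_{P'}(2G_j\widehat G-\widehat G^2)+C\varepsilon^{1/2}\log^5n\\
&\le\mathbb E_{P'}\big(\mathbb E_{P'}[G_j\mid Z]\big)^2+C\varepsilon^{1/2}\log^5n .
\end{aligned}
$$

Under $P'$ we have $\mathbb E_{P'}[G_j\mid Z]=\sum_{i\in N}\mathbb E_P[K_{ji}\mid Z^{\rm far}]\,\widetilde Y_i$, and the coefficients are independent of $\widetilde Y_N$. The second moment is therefore at most

$$
C\,\mathbb E_P\sum_i\big(\mathbb E_P[K_{ji}\mid Z^{\rm far}]\big)^2\le C\,\mathbb E_P\sum_i\big(\mathbb E_P[K_{ji}\mid Z]\big)^2\le\frac C{\log n},
$$

by Jensen's inequality and Lemma 3. $\square$

Put $\mathcal L_a=dP_a/dP_0$ and $\mathcal Y=\{|Y|^2\le9n^2\}$. The probability of $\mathcal Y$ tends to one. Different shifts give nearly uncorrelated likelihood ratios.

**Lemma 5.** *Uniformly in distinct $a,a'\in\mathcal S$, we have $\mathbb E_0[\mathcal L_a\mathcal L_{a'}\mathbf 1_{\mathcal Y}]\le1+o(1)$.*

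*Proof.* Given $Y$, draw $u,u'$ independently from the posterior of $u$ given $Y$. This posterior does not depend on $a$ or $\rho$. Let $K,K'$ correspond to $(a,u)$ and $(a',u')$. The expectation in the lemma equals $\mathbb E[\mathcal I\,\mathbf 1_{\mathcal Y}]$, where $\mathcal I$ is the integral in (A.1) with

$$
m=\rho\,\Sigma^{-1/2}K\Sigma_u^{-1}Y,\qquad B=\rho^2\Sigma^{-1/2}K\Sigma_u^{-1}K^\top\Sigma^{-1/2},
$$

and with $m',B'$ defined likewise. Both $\rho^4n^2$ and $\rho^2\varepsilon n^2$ tend to zero. Hence, uniformly on $\mathcal Y$,

$$
\log\mathcal I=\rho^2\mathcal Q+o(1),\qquad\mathcal Q=Y^\top\Sigma_0^{-1}K^\top\Sigma^{-1}K'\Sigma_0^{-1}Y .
$$

First consider the reference law under which $u,u'$ follow the prior, $Y\sim\mathcal N(0,\Sigma_0)$, and all three are independent. Given $u,u'$, the mean of $\mathcal Q$ is $\operatorname{tr}(K^\top\Sigma^{-1}K'\Sigma_0^{-1})$.

We use the polynomial approximation of banded inverses (Demko et al., 1984). Truncating a Neumann series after $n^{1/3}$ terms approximates each inverse, within $Ce^{-cn^{1/3}}$ in norm, by a matrix that links only sites at distance $O(n^{1/3})$. The matrix $K$ links $i$ only to $i+a+O(\log n)$, and $K'$ links $i$ only to $i+a'+O(\log n)$. Since $|a-a'|\ge\sqrt n$, the approximating product has zero trace. The mean of $\mathcal Q$ is thus $o(1)$. By (A), the event $|\mathcal Q|>n^{7/4}$ has reference probability at most $2e^{-cn^{3/2}}$.

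On $\mathcal Y$, the log density of $\mathcal N(0,\Sigma_u)$ differs from that of $\mathcal N(0,\Sigma_0)$ by at most $C\varepsilon n^2=Cn^{5/4}$, for every $u$. The actual law of $(u,u',Y)$ therefore has density at most $e^{Cn^{5/4}}$ on $\mathcal Y$, relative to the reference law. Also $|\mathcal Q|\le Cn^2$ on $\mathcal Y$. Consequently

$$
\mathbb E[\mathcal I\,\mathbf 1_{\mathcal Y}]\le e^{\rho^2n^{7/4}+o(1)}+2e^{C\log^2n+Cn^{5/4}-cn^{3/2}}=1+o(1).\qquad\square
$$

*Conclusion.* We use a truncated second moment, as in Ingster and Suslina (2003). Lemma 4 gives $\mathrm{KL}(P_a\|P_0)\le Cc_*^2\log n+o(1)$. Since $x\log x\ge-1$, we have $\mathbb E_a(\log\mathcal L_a)_+\le\mathrm{KL}(P_a\|P_0)+1$. By Markov's inequality,

$$
P_a(\mathcal L_a>\sqrt n)\le Cc_*^2+o(1).
$$

Define

$$
\widetilde{\mathcal L}=\frac1{|\mathcal S|}\sum_{a\in\mathcal S}\mathcal L_a\mathbf 1\{\mathcal L_a\le\sqrt n\}\mathbf 1_{\mathcal Y}.
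$$

Then $\mathbb E_0\widetilde{\mathcal L}\ge1-Cc_*^2-o(1)$. Lemma 5 gives $\mathbb E_0\widetilde{\mathcal L}^2\le\sqrt n/|\mathcal S|+1+o(1)=1+o(1)$.

Let $\bar P$ be the average of the laws $P_a$. Since $d\bar P/dP_0\ge\widetilde{\mathcal L}$,

$$
\|\bar P-P_0\|_{TV}\le\mathbb E_0(1-\widetilde{\mathcal L})_+\le\big(\mathbb E_0(1-\widetilde{\mathcal L})^2\big)^{1/2}\le Cc_*+o(1).
$$

The law $P_0$ is a mixture of null laws, and $\bar P$ is a mixture of alternatives. Thus $\mathcal R_n(c_*(\log n)/n)\ge1-Cc_*-o(1)$. Taking $c_*$ small completes the proof of Theorem 1.

Given an estimator $\widetilde\rho$, apply this bound to the test that rejects when $|\widetilde\rho|>c_*(\log n)/(2n)$. One of its two error probabilities is at least $(1-\alpha)/2$. This proves the lower bound in Theorem 2, with $c=c_*/3$. $\square$

### Proof of Theorem 3

*(a)* For the upper bound, use Step 3 with $\widehat\Psi(i)=i$, and let the singular values in $\mathcal A$ range over $[1/L,L]$. Some candidate then matches $\varphi$ within $O(1)$ at every site, so a constant $r_1$ suffices. Lemma 2 gives (A.5) with $\tau=Cn\sqrt{\log n}$, and the testing argument applies.

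For the lower bound, take $u=0$ and $\rho=c_*\sqrt{\log n}/n$. Inequality (A.8) gives

$$
\mathrm{KL}(P_a\|P_0)\le C\rho^2n^2+o(1)=Cc_*^2\log n+o(1).
$$

Lemma 5 and the concluding argument are unchanged.

*(b)* Take $\mu_k=0$ and $\sigma_k=1$. Distinct pixels in either image are at least $1/L\ge b$ apart, so $\Sigma=\Sigma_u=\mathrm{Id}$.

Put $m=n^{1/(\beta+1)}$, $\ell=n/m$ and $\rho=c_*/\ell$. With $g$ and the law of $\xi_v$ as before, let

$$
\varphi(i)=i+u(i),\qquad u(y)=c_0m\sum_{v\in\mathbb Z^2}\xi_v\,g(y/\ell-v).
$$

Then $\|u(n\,\cdot)/n\|_{C^\beta}\le Cc_0$ and $\|Du\|\le Cm^2/n\to0$. The deformation belongs to $\mathcal F$ for a small fixed $c_0$.

Let $\mathcal L$ be the likelihood ratio of this mixture to $\mathcal N(0,\mathrm{Id})$, and let $u,u'$ be independent draws from the prior. By (A.1), and because $\rho^4n^2\to0$,

$$
\mathbb E_0\mathcal L^2=\mathbb E\det(\mathrm{Id}-\rho^2KK'^\top)^{-1}\le(1+o(1))\,\mathbb E\,e^{C\rho^2\mathcal O},
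$$

where $\mathcal O=\#\{i\in D_n:|u(i)-u'(i)|\le2\}$. Here we used $\operatorname{tr}(KK'^\top)\le C\mathcal O$.

At every site, one coefficient has weight $g=1$. Its density is bounded, so $\mathbb E\mathcal O\le Cn^2/m^2$.

Write $\mathcal O=\sum_v\mathcal O_v$, where $\mathcal O_v$ counts the sites in the cell $\ell(v+[0,1)^2)$. This count depends only on the coefficients at the four corners of the cell. The counts within each of the four classes of $v$ modulo $2$ are therefore independent. Also $\rho^2\mathcal O_v\le Cc_*^2\le C$. Hölder's inequality gives

$$
\mathbb E\,e^{C\rho^2\mathcal O}\le\prod_v\big(\mathbb E\,e^{4C\rho^2\mathcal O_v}\big)^{1/4}\le e^{C'\rho^2\mathbb E\mathcal O}\le e^{C''c_*^2}.
$$

The total variation distance between the mixture and the null law is at most $(\mathbb E_0\mathcal L^2-1)^{1/2}\le Cc_*+o(1)$. Since $\rho=c_*n^{-\beta/(\beta+1)}$, the result follows. $\square$
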